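\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize, nameinlink]{cleveref}

\theoremstyle{plain}
\newtheorem{goal}{Goal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\crefname{goal}{Goal}{Goals}

\newcommand{\wh}{\widehat}
\newcommand{\ALG}{\textsc{ALG}}
\newcommand{\Base}{\textsc{Base}}

\title{Three tied favorites make consistency free\\ in the learning-augmented secretary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the secretary problem with a predicted value for every candidate, no algorithm is both 1-consistent and $1/e$-robust for all predictions: the optimal robustness under 1-consistency is known to be about $0.306$.
We determine exactly which predictions rule out having both guarantees.
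For every sufficiently large number of candidates, a prediction vector admits a 1-consistent and $1/e$-robust randomized algorithm if and only if its largest entry occurs at least three times.
For arbitrary prediction vectors, we give a randomized algorithm that hires a best candidate with probability at least $1/e$ whatever the true values are, and always hires one of the six best when the predictions are exactly right.
Six cannot be replaced by two.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ candidates with unknown values $v_1, \ldots, v_n \geq 0$ are interviewed in a uniformly random order.
An interview reveals the candidate's identity and value, after which the algorithm either hires the candidate and stops, or dismisses the candidate for good.
The competitive ratio is the expected value hired divided by $\max_i v_i$.
It is at least the probability that the algorithm \emph{wins}, meaning that it hires a candidate of maximum value.
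The classical cutoff rule \cite{Lin61,Dyn63} wins with probability at least $1/e$, and this constant is optimal for both measures as $n$ grows.

Learning-augmented algorithms \cite{MV22} receive untrusted information about the instance in advance.
For the secretary problem, \cite{AGKK23} used a prediction of the maximum value, and \cite{FY24} introduced the model studied here, in which a vector $\wh v = (\wh v_1, \ldots, \wh v_n)$ of nonnegative predicted values is given.
An algorithm is \emph{1-consistent} for $\wh v$ if it always wins when $v = \wh v$.
It is \emph{$\rho$-robust} for $\wh v$ if its competitive ratio is at least $\rho$ for every $v$.
\cite{FY24} gave a 1-consistent algorithm with robustness $0.215$, \cite{KDB26} raised this to $0.221$, and \cite{BMM24} combined 1-consistency with a constant winning probability.
\cite{CL24} asked whether robustness $1/e$ is compatible with 1-consistency.
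Strengthening a bound of $0.348$ from \cite{FY24}, they showed that $1/3 + o(1)$ is a barrier even for values that do not grow with $n$.
Recently, \cite{CT26} showed that the optimal robustness under 1-consistency is $S^\star \approx 0.306$, and \cite{BCGY26} placed it between $0.306$ and $0.307$.

All of these bounds are worst-case over $\wh v$, and the hard instances force the algorithm to hire one particular candidate.
However, the algorithm sees $\wh v$ before the first interview, so the question of \cite{CL24} can be asked of each prediction separately.

\begin{goal}
\label{goal}
For which prediction vectors $\wh v$ is there an algorithm that is both 1-consistent and $1/e$-robust?
\end{goal}

In this note, we settle \cref{goal} for all sufficiently large $n$: \emph{such an algorithm exists if and only if the largest prediction occurs at least three times.}
If it occurs once or twice, then 1-consistency forces robustness below $0.362$, even with values bounded independently of $n$ (\cref{thm:hardness}).
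If it occurs at least three times, then a randomized 1-consistent algorithm wins with probability at least $1/e$ on every input, with no lower-order loss (\cref{thm:three}).
Our method also applies without ties.
For every $\wh v$, one can keep the winning probability $1/e$ and be certain to hire one of the six best candidates when $v = \wh v$ (\cref{thm:six}).

Ties do not remove the obstruction of \cite{FY24,CL24}, which \cite{CT26} formalize as a sentinel.
The algorithm must still hire one of the three tied candidates if they all precede the $m$ mispredicted ones.
This costs order $1/m^3$, whereas the margin of the time-$1/e$ cutoff rule \cite{Bru84} over $1/e$ is exponentially small in the number of candidates.
We recover the loss with a short random delay after time $1/e$, which tends to end sooner when more errors have been seen.
Cutoffs that depend on the number of arrivals were studied by \cite{Gne21} and are used in \cite{CT26,BCGY26}.
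At robustness $1/e$, the delay must also pay for itself when the leading candidates are predicted correctly, and we use the predicted ranking to arrange this.
The proofs are analytic, apart from numerical evaluations of explicit one-dimensional integrals, including the nineteen polynomial integrals in \cref{tab:small}.

Throughout, $\tau = 1/e$ and the candidates are numbered so that $\wh v_1 \geq \cdots \geq \wh v_n$.
Candidate $i$ is \emph{correct} if $v_i = \wh v_i$ and \emph{wrong} otherwise.
It is \emph{high} if $v_i > \wh v_1$, so high candidates are wrong.
We begin with the hardness result.
It uses the fact that a geometric number of arrivals is uninformative \cite{BS87}, in a planar Poisson form as in \cite{BR91}.

\begin{theorem}
\label{thm:hardness}
There are absolute constants $n_0$ and $K$ with the following property.
Let $n \geq n_0$ and $\wh v_1 > 0$, and let \ALG{} be a possibly randomized algorithm that always hires candidate 1 or candidate 2 when $v = \wh v$.
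Then \ALG{} has competitive ratio below $0.362$ on some instance with values at most $K \wh v_1$.
In particular, if $n \geq n_0$ and $\wh v_3 < \wh v_1$, then no 1-consistent algorithm is $1/e$-robust.
\end{theorem}

\begin{proof}
Consider the following game.
Draw $\Theta$ from the exponential distribution of rate $1/9$, and then a unit-rate Poisson process on $[0,1] \times [0,\Theta]$.
A point $(t,z)$ is shown at time $t$, and the player wins by stopping at the highest point.
We write $s = (1+9t)/10$.

Let $z^*$ be the greatest height seen by time $t$, or $0$ if there is none.
Given the history, the density of $\Theta$ is proportional to $e^{-(t+1/9)\Theta}$ on $\Theta > z^*$.
Hence no new record appears in $(t,t']$ with probability $s/s'$, whatever the history.
In particular, a record at $s$ is the highest point with probability $s$, and the first point has density $0.1/s^2$ on $[0.1,1]$, of total mass $0.9$.
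Let $V(s) = \tau$ for $s \leq \tau$ and $V(s) = s \ln(1/s)$ otherwise.
This function solves the Bellman equation
\[
V(s) = \int_s^1 \frac{s}{r^2} \max\{r, V(r)\} \, dr ,
\]
so it bounds the value of continuing.
A player who sees the first point at $s$ therefore wins with probability at most $\max\{s,V(s)\} = \max\{s,\tau\}$.

Now draw the arrival order independently of the points, and let $L, \Theta_0 > 1$ be constants to be chosen.
For each point $(t,z)$, give the candidate in position $\lceil tn \rceil$ the value $\wh v_1 L^{1+z}$.
All other candidates are correct.
Let $\mathcal{G}$ be the event that $\Theta \leq \Theta_0$, there is at least one point, and the points hit distinct candidates other than 1 and 2.
The heights and the identities that are hit are independent of the order.
So, conditioned on $\mathcal{G}$, we have a random instance presented in a uniformly random order.

A player can simulate \ALG{} by feeding it all positions up to $\lceil tn \rceil$ whenever a point $(t,z)$ appears.
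If the first point appears at time $t$, then with probability at least $t^2 - O(1/n)$ both candidates 1 and 2 precede it, and \ALG{} has already stopped.
Thus
\[
\Pr(\mathcal{G} \text{ and \ALG{} wins})
\leq \int_{0.1}^1 (1-t^2) \max\{s,\tau\} \frac{0.1}{s^2} \, ds + O(1/n)
= 0.32523\ldots + O(1/n).
\]
Let $\delta$ be the minimum of 1 and the gap between the two greatest heights, with $\delta = 1$ if there are fewer than two points.
If $\mathcal{G}$ holds and \ALG{} does not win, it receives at most an $L^{-\delta}$ fraction of the maximum.
As $L, \Theta_0, n \to \infty$, we have $\mathbb{E}[L^{-\delta}] \to 0$ and $\Pr(\mathcal{G}) \to 0.9$, at rates independent of $\wh v$ and \ALG.
Since $0.32524/0.9 < 0.3614$, the theorem follows with $K = L^{1+\Theta_0}$.
\end{proof}

\paragraph{A delayed cutoff rule.}
Both of our algorithms modify a single rule, which we call \Base.
As usual, we may assume that the candidates arrive at independent uniform times in $[0,1]$, since the algorithm can generate and sort these times itself.
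Each candidate $i$ also receives an independent uniform mark $\xi_i \in [0,1]$.
We rank the candidates by comparing the pairs $(v_i,-i)$ lexicographically.
A \emph{record} is a candidate that outranks all earlier ones.

For a time $u \in [\tau,1]$, write
\[
x = 1-u, \qquad
\lambda = \ln\frac1u, \qquad
T_h = \sum_{i \geq h} \frac{x^i}{i}, \qquad
\eta = \min\left\{1, \sqrt{17(u-\tau)}\right\}, \qquad
S = u\eta .
\]
We call $[\tau,u_0]$ the \emph{window}, where $u_0 = \tau + 1/17$.
The function $S$ increases from 0 to 1 and equals $u$ after the window.
Integrals without limits are over $u \in [\tau,1]$.
Note that $T_1 = \lambda$, that $\int (1-\eta) = 1/51$, and that
\begin{equation}
\label{eq:window}
1-\lambda \leq e(u-\tau) \leq 0.16\,\eta^2 \qquad \text{in the window.}
\end{equation}
We will repeatedly use the following standard fact.
\begin{itemize}
\item[(W)] If a signed measure on an interval gives nonnegative mass to every initial segment, then every nonnegative nonincreasing weight has nonnegative integral against it.
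This applies in particular to a density that changes sign only from $+$ to $-$ and has nonnegative total integral.
\end{itemize}

Candidate $i$ \emph{reaches prediction $k$} if $(v_i,-i) \geq (\wh v_k,-k)$.
A wrong candidate $a$ \emph{vouches} for $i$ if $a = n$ or $i$ reaches prediction $a+1$.
Let $\eta_{a,i}(u) = \eta$ if $a$ vouches for $i$, and $\eta_{a,i}(u) = (1-\lambda)/u$ otherwise.
Both functions are nondecreasing in $u$, and the second is at most the first, by \eqref{eq:window} and $1 - \lambda \leq u$.
A candidate $i$ arriving at time $u$ is \emph{released} if $u \geq \tau$ and one of the following holds:
\begin{itemize}
\item some wrong candidate $a$ that arrived earlier has $\xi_a \leq \eta_{a,i}(u)$;
\item $i$ is high and $\xi_i \leq \eta$;
\item $i$ is wrong but not high, and $\xi_i \leq u\,\eta_{i,i}(u)$.
\end{itemize}
\Base{} hires the first released record.
Release is \emph{monotone}: once a candidate is released, every later candidate that outranks it is released too, by the same mark.

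Let $R_r(u)$ be the probability that the candidate of rank $r$ is not released, given that it arrives at time $u$ and all better candidates arrive later.
Set $R_r = 1$ for $r > n$.

\begin{lemma}
\label{lem:formula}
\Base{} wins with probability $\tau + \int D$, where $D = \sum_{i \geq 1} x^i R_{i+1}/i - R_1$.
The same formula holds for every monotone online release rule that releases nobody before time $\tau$.
\end{lemma}

\begin{proof}
By monotonicity, the winning probability is the probability that the best candidate is released, minus the probability that there is a previous record and it is released.
Suppose that the candidate of rank $i+1$ arrives at time $u$.
It is the previous record exactly when the $i$ better candidates arrive later and the best is first among them.
This has probability $x^i/i$, and the order of these $i$ candidates does not affect its release.
So the winning probability is
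\[
\int \Big( 1-R_1 - \sum_{i \geq 1} \frac{x^i}{i}(1-R_{i+1}) \Big) = \int (1-\lambda) + \int D = \tau + \int D . \qedhere
\]
\end{proof}

From now on, $h$ is the number of high candidates, $\ell$ is the number of other wrong candidates, and $m = h+\ell$.
If the candidate $i$ of rank $r$ is not high, then
\begin{equation}
\label{eq:product}
R_r = \prod_{\text{wrong $a$ of rank} \,\geq\, r} \big(1 - u\,\eta_{a,i}(u)\big) \geq (1-S)^\ell .
\end{equation}
Each factor is $1-S$ if $a$ vouches for $i$, and $\lambda \geq 1-S$ otherwise.

\begin{lemma}
\label{lem:low}
Suppose that $h = 0$. Then $D \geq \lambda R_2 - R_1$, and the following hold.
\begin{enumerate}[(a)]
\item If the best candidate is wrong, then $D \geq 0$.
\item If the best candidate is candidate 1 and is correct, then $D \geq -(1-S)^m (1-\lambda)$.
\item If the best candidate is candidate $c \geq 2$ and is correct, then $D \geq (1-S)^{m-c+1} \lambda^{c-2} (\lambda^2 - 1 + S)$.
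The last factor changes sign only from $+$ to $-$.
If $c \geq 4$, then $\int D \geq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:product}, $R_1 \leq R_2 \leq \cdots$, which gives $D \geq \lambda R_2 - R_1$.
In (a), the best candidate's own factor gives $R_1 \leq \lambda R_2$.
In (b), we have $R_2 \geq R_1 = (1-S)^m$.

In (c), candidates $1, \ldots, c-1$ are all wrong.
Among them, only $c-1$ vouches for $c$, and none vouches for a candidate ranked below $c$.
All other wrong candidates vouch for $c$.
Hence $R_1 = \lambda^{c-2}(1-S)^{m-c+2}$ and $R_2 \geq \lambda^{c-1}(1-S)^{m-c+1}$, which gives the bound on $D$.
In the window, \eqref{eq:window} gives $1-\lambda^2 \leq 0.32\,\eta^2 \leq S$.
After the window, the last factor is $\lambda^2 - x$, and $\lambda^2/x$ is decreasing.
This proves the claim about signs.
Finally, since $u\lambda^2 \leq \tau$,
\[
\int \lambda^2(\lambda^2-1+S) = \int \lambda^2(\lambda^2-x) - \int u\lambda^2(1-\eta) \geq 0.00806 - \frac{\tau}{51} > 0 ,
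\]
so (W) gives $\int D \geq 0$ for $c \geq 4$.
\end{proof}

To handle high candidates, define
\begin{align}
\chi_h(u,y) &= \sum_{i=1}^{h-1} \frac{x^i (1-y)^{h-1-i}}{i} - (1-y)^{h-1} \notag\\
&= (1-y)^{h-1} \left( \ln\frac{1-y}{u-y} - 1 \right) - \int_u^1 \frac{(1-t)^{h-1}}{t-y}\,dt \qquad (\text{for } y < u).
\label{eq:chi}
\end{align}
The second form is the integral remainder formula for the series of $-\ln(1-z)$ at $z = x/(1-y)$.

\begin{lemma}
\label{lem:high}
Suppose that $h \geq 1$, and let $G_h = (1-\eta)\chi_h(u,S) + T_h$.
Then $D \geq (1-S)^\ell G_h \geq 0$.
Moreover, inside the window,
\begin{equation}
\label{eq:gain}
G_h \geq (1-S)^{h-1} \cdot 3S^2 (0.497 - 1.25\,S) \cdot \frac{dS}{du} .
\end{equation}
\end{lemma}

\begin{proof}
Every wrong candidate vouches for every high one, so $R_r = (1-\eta)(1-S)^{m-r}$ for $r \leq h$.
Together with \eqref{eq:product}, this gives $D \geq (1-S)^\ell G_h$.
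After the window, $G_h = T_h \geq 0$.

Inside the window, we have $T_h = \int_u^1 (1-t)^{h-1} dt/t$ and $(1-\eta)/(t-S) \leq 1/t$ for $t \geq u$.
So \eqref{eq:chi} gives $G_h \geq (1-S)^{h-1}\gamma$, where
\[
\gamma = (1-\eta)\left( \ln\frac{1-S}{u-S} - 1 \right)
= (1-\eta) \Big( \sum_{k \geq 1} \frac{(1-u^k)\eta^k}{k} - (1-\lambda) \Big).
\]
Keep the first four terms of the series, and use $u = \tau + \eta^2/17$ and \eqref{eq:window}.
The last bracket is then at least $0.632\eta + 0.272\eta^2 + 0.248\eta^3 \geq 0.632\eta + 0.26\eta^2 + 0.26\eta^3$.
Hence $\gamma \geq \eta(0.632 - 0.372\eta - 0.26\eta^3) \geq 0$.

With $\kappa = e/17$, we have $S = \tau\eta(1+\kappa\eta^2)$, and therefore
\[
\frac{\gamma}{3S^2 \, dS/du}
= \frac{2e^3}{51} \cdot \frac{\gamma/\eta}{(1+3\kappa\eta^2)(1+\kappa\eta^2)^2}
\geq \frac{0.7876\,(0.632 - 0.372\eta - 0.26\eta^3)}{1 + 0.8\eta^2 + 0.2\eta^4}.
\]
It suffices to show that this is at least $0.497 - 0.4598\eta - 0.0735\eta^3$, which is at least $0.497 - 1.25\,S$.
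After clearing the denominator, the difference is at least
$\eta\,(0.166 - 0.398\eta + 0.236\eta^2 - 0.1\eta^3 + 0.15\eta^4)$.
The quartic is convex, and its tangent at $\eta = 0.7$ is positive on $[0,1]$.
\end{proof}

\paragraph{Three tied favorites.}
We can now prove the positive half of the characterization.

\begin{theorem}
\label{thm:three}
Let $n \geq 3$ and $\wh v_1 = \wh v_2 = \wh v_3$.
There is a randomized algorithm that always wins when $v = \wh v$, and wins with probability at least $1/e$ for every $v$.
\end{theorem}

\begin{proof}
Call candidates $1,2,3$ the \emph{favorites}, and permute these three labels uniformly at random.
We change one detail of the release rule: if candidate 1 is wrong, it vouches for every candidate that reaches prediction 3.
This does not affect \eqref{eq:product}, \cref{lem:formula,lem:high}, the bound $D \geq \lambda R_2 - R_1$, \cref{lem:low}(a), or \cref{lem:low}(c) for $c \geq 4$.
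Every wrong candidate now vouches for every correct favorite.

Let $g$ be the number of correct favorites, which is known once all three have arrived.
A correct favorite is a \emph{repeat} if another correct favorite arrived before it.
A \emph{leader} is a record that is not a repeat.
The algorithm hires any released leader.
It hires a repeat only if that repeat is the last favorite to arrive and one of the following holds at its arrival time $u$.
\begin{itemize}
\item[(F)] No wrong candidate has arrived.
\item[(C)] The repeat is released, no high candidate has arrived, some correct favorite arrived before time $\tau$, and an independent coin of bias $\pi_g$ comes up heads.
\end{itemize}
The biases are
\[
\pi_2 = \min\{1, 2(u-\tau)\}
\qquad\text{and}\qquad
\pi_3 = \frac{q}{3\tau(2u-\tau)}, \quad\text{where } q = \frac52 x - \frac{11}{3}x^2 .
\]
Both lie in $[0,1]$ for $u \in [\tau,1]$.
If $v = \wh v$, nobody is released and (F) hires a favorite, so the algorithm is 1-consistent.

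Let $E = 1-(1-S)^\ell$.
A correct favorite that arrives at time $u \geq \tau$, before all high candidates, is released with probability $E$.
By \eqref{eq:product}, any other record that is not high is released with probability at most $E$.
We split the analysis into five cases.

\begin{enumerate}
\item $h = 0$ and $g \leq 1$.

There are no repeats, so the algorithm is \Base.
If $g = 0$, then \cref{lem:low}(a) or \cref{lem:low}(c) with $c \geq 4$ applies.
If $g = 1$, then the correct favorite is best and $R_1 = (1-S)^m$.
The candidate of rank 2 does not reach prediction 3.
So $R_2 \geq \lambda^2(1-S)^{m-2}$ if the correct favorite has label 3, and $R_2 \geq \lambda(1-S)^{m-1}$ otherwise.
Averaged over the labels, $D$ is at least
\[
(1-S)^{m-2} \left( \tfrac13\lambda^3 + \tfrac23\lambda^2(1-S) - (1-S)^2 \right).
\]
The bracket is nonnegative in the window, where $\lambda^2 \geq 1-S$.
After the window, its ratio to $x^2$ is decreasing.
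Its integral is $0.0008\ldots > 0$, so (W) finishes this case.

\item $h = 0$ and $g = 2$.

For $h = 0$ and any $g \geq 1$, the argument of \cref{lem:formula} shows that the first correct favorite is hired with probability at least
\begin{equation}
\label{eq:first}
\int E \Big( g x^{g-1} - \sum_{i \geq g} \frac{g}{i} x^i \Big) = \int E \cdot g\,(x^{g-1} - T_g).
\end{equation}
Here $E \geq S$ and $x - T_2 = 2x - \lambda \geq 0$, so \eqref{eq:first} is at least $\int 2S(2x-\lambda) > 0.16$.
Next, suppose that one correct favorite arrives before $\tau$, the other arrives at time $u \geq \tau$, and the wrong favorite arrives before $u$ with mark at most $\eta$.
Then (C) wins with probability $\pi_2$.
These disjoint events add $\int 2\tau S\pi_2 > 0.21$, and the total exceeds $0.37$.

\item $h = 0$ and $g = 3$.

Rule (F) wins with probability $\int_0^1 3y^2(1-y)^m dy$.
Rule (C) wins at time $u$ with density $3(u^2-(u-\tau)^2)\pi_3 E = qE$.
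Adding \eqref{eq:first}, the winning probability is at least
\[
\int f - \int (1-S)^m f + \int_0^1 3y^2(1-y)^m \, dy,
\qquad\text{where } f = \frac52 x - \frac23 x^2 - 3T_3 .
\]
We have $\int f > 0.376$.
Also $f \leq 0.9$, since $f$ is concave in $x$ and its maximum, attained at $10x^2+23x = 15$, is below $0.89$.
Next, $0.9(u-\tau) - S^3 < 0.007$ for all $u$.
Indeed, the left side is at most $0.053\eta^2 - 0.049\eta^3 - 0.023\eta^5 < 0.007$ in the window, and it is negative afterwards.
Applying (W) in the variable $y = S$, with an atom of mass $0.007$ at $0$, gives
\[
0.9\int (1-S)^m \leq 0.007 + \int_0^1 3y^2(1-y)^m \, dy .
\]
So the winning probability is at least $0.369$.

\item $h \geq 1$ and $g \leq 2$.

We first give a bound for $h \geq 1$ and all $g$.
Let $Z$ be the event that (F) does not apply.
The algorithm wins if $Z$ holds, the best candidate is released, the previous leader is not, and (C) does not apply.
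If (C) applies, then all high candidates are released, so the previous leader can be unreleased only if the best candidate is the first high one.
The winning probability is therefore at least
\begin{multline}
\label{eq:three-terms}
\Pr(Z,\ \text{best is released}) - \Pr(Z,\ \text{previous leader is released}) \\
- \Pr(\text{(C) applies, best is the first high candidate}).
\end{multline}
Consider the subtracted events in which a candidate that is not high arrives at time $u$.
Their total density is at most
\[
N = E \Big( \frac{g\,x^{h+g-1}}{h} + T_{h+g} + \frac{q_g x^h}{h} \Big),
\qquad q_0 = q_1 = 0, \quad q_2 = 2\tau\pi_2, \quad q_3 = q .
\]
The three terms account for the first correct favorite, the candidates below the correct favorites, and rule (C).
Now $T_h - T_{h+g} \geq (x^h/h)\sum_{j=0}^{g-1} x^j/(j+1)$, and
\[
1 + \frac x2 - 2x - q_2 \geq 0,
\qquad
1 + \frac x2 + \frac{x^2}{3} - 3x^2 - q_3 = u^2 .
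\]
Since $x^h/h \geq uT_h$, we obtain
\begin{equation}
\label{eq:nonhigh}
N \leq E\,T_h \quad (g \leq 2),
\qquad\qquad
N \leq (1-u^3)E\,T_h \quad (g = 3).
\end{equation}
For $g \leq 2$, the event $Z$ is certain.
So \eqref{eq:three-terms} is at least $\tau + \int (1-S)^\ell G_h$, which is at least $\tau$ by \cref{lem:high}.

\item $h \geq 1$ and $g = 3$.

Write $b_{k,j}(u) = \binom kj u^j x^{k-j}$ and $\phi_j = u^3/\binom{j+3}{3}$.
Suppose that a high candidate arrives at time $u$, that $k$ other wrong candidates have unconstrained arrival times, and that the remaining wrong candidates arrive later.
If exactly $j$ of those $k$ arrive before $u$, then $Z$ fails with probability $\phi_j$, independently of the marks.
So the candidate is released and $Z$ holds with probability
\[
P_k = \sum_j b_{k,j}(u) \big(1-(1-\eta)^{j+1}\big)(1-\phi_j) \geq (1-u^3)E_k ,
\]
where $E_k = 1-(1-\eta)(1-S)^k$. Set $E_k = 0$ for $k < 0$.

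Induction on $\ell$ gives $\sum_{j \geq 0} u x^j E_{\ell-1-j} = E$.
The numbers $ux^j$ sum to 1, and both $E_{\ell-1-j}$ and $1/(h+j)$ are nonincreasing in $j$.
Chebyshev's sum inequality and \eqref{eq:nonhigh} now give
\[
\sum_{i=h}^{m-1} \frac{x^i}{i} P_{m-1-i}
\geq (1-u^3)\,x^h \sum_{j \geq 0} \frac{x^j E_{\ell-1-j}}{h+j}
\geq (1-u^3)E\,T_h \geq N .
\]
Hence \eqref{eq:three-terms} is at least
\begin{equation}
\label{eq:Wm}
W_m = \int \Big( P_{m-1} - \sum_{i=1}^{m-1} \frac{x^i}{i} P_{m-1-i} \Big),
\end{equation}
which depends only on $m$.
\cref{lem:pure} below completes the proof. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:pure}
$W_m > \tau$ for every $m \geq 1$.
\end{lemma}

\begin{proof}
Let $H_j$ be the $j^{th}$ harmonic number, with $H_0 = 0$.
The identity $\sum_{i=1}^{k-j} \binom{k-i}{j}/i = \binom kj (H_k - H_j)$ turns \eqref{eq:Wm} into
\begin{equation}
\label{eq:explicit}
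W_m = \int \sum_{j=0}^{m-1} b_{m-1,j}(u) \big(1-(1-\eta)^{j+1}\big)(1-\phi_j)(1+H_j-H_{m-1}).
\end{equation}
In the window, the substitution $u = \tau+\eta^2/17$ makes this the integral of a polynomial in $\eta$.
After the window, it is the integral of a polynomial in $u$.
\cref{tab:small} covers $m \leq 19$.

\begin{table}[htb]
\centering
\begin{tabular}{ccccccccccc}
\toprule
$m$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
$10^5(W_m-\tau) \geq$ & 30 & 1100 & 500 & 220 & 100 & 50 & 28 & 18 & 13 & 10\\
\midrule
$m$ & 11 & 12 & 13 & 14 & 15 & 16 & 17 & 18 & 19 & \\
$10^5(W_m-\tau) \geq$ & 8 & 7 & 6 & 5 & 5 & 4 & 4 & 3 & 3 & \\
\bottomrule
\end{tabular}
\caption{Lower bounds from evaluating \eqref{eq:explicit}. The delay matters: with $\eta \equiv 1$ we would have $W_7 < \tau - 0.001$.}
\label{tab:small}
\end{table}

Let $m \geq 20$ and $I = \int_0^1 3y^2(1-y)^{m-1}dy = 6/(m(m+1)(m+2))$.
In \eqref{eq:explicit}, write
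\[
\big(1-(1-\eta)^{j+1}\big)(1-\phi_j) = \big(1-(1-\eta)^{j+1}\big) - \phi_j + (1-\eta)^{j+1}\phi_j .
\]
The first term contributes $\tau + \int G_m$.
Denote the contributions of the other two by $-A$ and $-B$.

Since $\sum_j b_{k,j}(u)\phi_j = \int_0^u 3y^2(1-y)^k dy$, we have $A = -\int_\tau^1\int_0^u 3y^2\chi_m(u,y)\,dy\,du$.
Substituting \eqref{eq:chi} and integrating over $u$ first gives
\begin{align*}
A &= \int_0^\tau 3y^2(1-y)^{m-1}(\tau-y)\ln\frac{1-y}{\tau-y}\,dy
 + \int_\tau^1 (1-t)^{m-1} \int_0^t 3y^2\,\frac{t-\max\{\tau,y\}}{t-y}\,dy\,dt \\
&\leq \int_0^\tau 3y^2(1-y)^{m-1}(0.39-0.617y)\,dy + \int_\tau^1 t^3(1-t)^{m-1}dt .
\end{align*}
Here we bounded the concave function $(\tau-y)\ln\frac{1-y}{\tau-y}$ using its tangent at $y = 0.15$.
The last integral is at most $\frac I3 \Pr(\mathrm{Beta}(3,20) > \tau) < 0.0013\,I$.
Now use \eqref{eq:gain} where $S \leq \tau$, and $G_m \geq 0$ elsewhere.
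Since $0.107-0.633y < 0$ for $y \geq \tau$,
\begin{align*}
\int G_m - A
&\geq \int_0^1 3y^2(1-y)^{m-1}(0.107-0.633y)\,dy - 0.0013\,I \\
&= \Big( 0.107 - \frac{1.899}{m+3} - 0.0013 \Big) I > 0.023\,I .
\end{align*}

To bound $B$, use $H_{m-1}-H_j-1 \leq H_{m-1}-1$, and $u^3 \leq 1.57\tau^3$ in the window.
The quantity $(1-\eta)^{j+1}/\binom{j+3}{3}$ is nonincreasing in $j$, so replacing $b_{m-1,j}(u)$ by $b_{m-1,j}(\tau)$ can only increase the bound.
Furthermore,
\[
\frac{\tau^3\, b_{m-1,j}(\tau)}{\binom{j+3}{3}} = I\, b_{m+2,j+3}(\tau),
\qquad
\int (1-\eta)^{j+1} = \frac{2}{17(j+2)(j+3)} \leq \frac{20}{51(j+4)(j+5)} .
\]
For $J \sim \mathrm{Bin}(m+2,\tau)$, we have $\mathbb{E}\big[\frac{1}{(J+1)(J+2)}\big] \leq \frac{e^2}{(m+3)(m+4)}$.
Combining these,
\[
B \leq \frac{4.55\,(H_{m-1}-1)}{(m+3)(m+4)}\,I < 0.022\,I ,
\]
because the fraction is decreasing for $m \geq 20$.
Thus $W_m - \tau > 0.001\,I$.
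\end{proof}

\paragraph{Extension to arbitrary predictions.}
By \cref{thm:hardness}, a $1/e$-robust algorithm for large $n$ cannot promise one of the top two candidates under correct predictions.
It can promise one of the top six.

\begin{theorem}
\label{thm:six}
For every $n \geq 6$ and every $\wh v$, there is a randomized algorithm that always hires one of the candidates $1,\ldots,6$ when $v = \wh v$, and wins with probability at least $1/e$ for every $v$.
\end{theorem}

\begin{proof}
Let $\theta = 3/5$ and $\psi(y) = \min\{2y^3,y^2\}$.
Start from the original release rule, and also release every candidate that arrives after time $\theta$ and reaches prediction 3.
Let $\Base^+$ hire the first released record.
Release is still monotone, so \cref{lem:formula} applies.
The function $D$ is unchanged on $[\tau,\theta]$.
If the best candidate reaches prediction 3, then $R_1 = 0$ and $D \geq 0$ on $(\theta,1]$.

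The algorithm runs $\Base^+$ with two extra rules.
They apply only while all candidates seen, including the current one, are correct.
\begin{enumerate}[(i)]
\item If candidate 1 arrives at a time $y < \theta$, hire it with probability $\psi(y)$.
\item Hire the last of the candidates $1,\ldots,6$ to arrive.
\end{enumerate}
If $v = \wh v$, only candidates $1,2,3$ can be released, and (ii) ensures that someone is hired.
This proves the first guarantee. For the second, there are three cases.

\begin{enumerate}
\item $h = 0$ and candidate 1 is wrong.

The extra rules never apply.
If the best candidate does not reach prediction 3, then $\Base^+$ coincides with \Base, and \cref{lem:low}(a) or \cref{lem:low}(c) with $c \geq 4$ applies.
Otherwise it suffices to show that $\int_\tau^\theta D \geq 0$.
This follows from \cref{lem:low}(a) if the best candidate is wrong.
If it is correct, use \cref{lem:low}(c), (W), and $\int_\tau^\theta (\lambda^2-1+S) = 0.0028\ldots > 0$.

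\item $h = 0$ and candidate 1 is correct.

Candidate 1 is best.
Rule (ii) cannot act before it arrives, and rule (i) wins on outcomes where $\Base^+$ loses.
By \cref{lem:low}(b), the winning probability is at least
\[
\tau - \int_\tau^\theta (1-S)^m(1-\lambda)\,du + \int_0^\theta (1-y)^m\psi(y)\,dy .
\]
Let $\Lambda(u) = \int_\tau^u (1-\lambda) = \tau + u\ln u$.
By (W), it suffices to show that $\Lambda(u) \leq \int_0^S \psi$ on $[\tau,\theta]$.
For $u \leq 1/2$, we have $\sqrt e\,(u-\tau) \leq S^2$.
In the window this follows from $\sqrt e/17 < \tau^2$, and after it the worst case is $u = 1/2$.
So $\Lambda(u) \leq \frac e2(u-\tau)^2 \leq S^4/2 = \int_0^S\psi$.
On $[1/2,\theta]$, the difference $u^3/3 - 1/96 - \Lambda(u)$ is decreasing, and it exceeds $10^{-4}$ at $u = \theta$.

\item $h \geq 1$.

By \cref{lem:high}, $\Base^+$ wins with probability at least $\tau + \int_\tau^\theta (1-S)^\ell G_h$.
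An extra rule preempts $\Base^+$ at time $y$ with density at most $(1-y)^m\mu(y)$, where
\[
\mu(y) = \psi(y) + 6y^5 \quad (y < \theta),
\qquad\qquad
\mu(y) = 5\theta y^4 = 3y^4 \quad (y > \theta).
\]
For $y > \theta$, we used that candidate 1 must have arrived before $\theta$, since otherwise $\Base^+$ itself hires by time $y$.

Condition on such a preemption.
If $y \geq u_0$, all high candidates are released, so $\Base^+$ would have won with probability at most $1/h$.
If $h \geq 2$, it would have won with probability at most $1/2$ for every $y$.
To see this, swap the arrival times and marks of the two best candidates.
The decisions up to and including the earlier of their two arrivals do not change, so at most one of the two outcomes is a win.

\begin{itemize}
\item Suppose that $h \geq 2$.
Use \eqref{eq:gain} in the window, and $G_h \geq x^h/h$ after it.
The winning probability exceeds $\tau$ by at least
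\[
\int_0^{u_0} (1-y)^{m-1}\big( 3y^2(0.497-1.25y) - (1-y)(y^3+3y^5) \big)\,dy
+ \frac1h \int_{u_0}^1 x^m \big(\mathbf{1}_{u<\theta} - \mu(u)\big)\,du .
\]
The integral of the first bracket over $[0,y]$ is
$y^3\big(0.497 - \frac{19}{16}y + \frac15y^2 - \frac12y^3 + \frac37y^4\big)$.
Its second factor is decreasing on $[0,u_0]$ and exceeds $0.002$ at $u_0$.
The function $x^2(\mathbf{1}_{u<\theta}-\mu(u))$ changes sign only from $+$ to $-$, and its integral over $[u_0,1]$ exceeds $0.005$.
By (W), both terms are nonnegative.

\item Suppose that $h = 1$, so that $G_1 = \eta - (1-\lambda)$.
The winning probability exceeds $\tau$ by at least
\[
\int_\tau^\theta (1-S)^\ell G_1\,du - \int_0^1 (1-y)^\ell (1-y)\mu(y)\,dy .
\]
We apply (W) with weight $(1-y)^\ell$, placing the gain $G_1\,du$ at $y = S$.
By \eqref{eq:window}, the gain up to a point $y \leq u_0$ is at least $0.84 \cdot \frac{2}{51}\eta^3 \geq 0.42y^3$.
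The loss up to that point is at most $y^4/2 + y^6 \leq 0.3y^3$.
On $[u_0,\theta]$, the gain density $\lambda$ is at least the loss density $x\mu(u)$.
After $\theta$ there is only loss, and the total gain $0.151\ldots$ exceeds the total loss $0.131\ldots$.
So every initial segment has nonnegative mass. \qedhere
\end{itemize}
\end{enumerate}
\end{proof}

When $v = \wh v$ and $\wh v_1 > 0$, the algorithm of \cref{thm:six} obtains at least a $\wh v_6/\wh v_1$ fraction of the optimum on every arrival order.
This fraction tends to 1 in probability when, for example, the predictions are independent uniform or exponential samples.
By \cref{thm:hardness,thm:six}, the smallest number that can replace six for all $n$ and $\wh v$ is between three and six, and we leave its value open.

\begin{thebibliography}{BCGY26}

\bibitem[AGKK23]{AGKK23}
Antonios Antoniadis, Themis Gouleakis, Pieter Kleer, and Pavel Kolev.
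Secretary and online matching problems with machine learned advice.
\emph{Discrete Optimization}, 48, 2023.

\bibitem[BCGY26]{BCGY26}
Eric Balkanski, Jason Chatzitheodorou, Vasilis Gkatzelis, and David Yang.
A unifying LP framework for secretaries with predictions.
arXiv:2612.13514, 2026.

\bibitem[BMM24]{BMM24}
Eric Balkanski, Will Ma, and Andreas Maggiori.
Fair secretaries with unfair predictions.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[BR91]{BR91}
F.~Thomas Bruss and L.~C.~G. Rogers.
Embedding optimal selection problems in a Poisson process.
\emph{Stochastic Processes and their Applications}, 38(2):267--278, 1991.

\bibitem[Bru84]{Bru84}
F.~Thomas Bruss.
A unified approach to a class of best choice problems with an unknown number of options.
\emph{Annals of Probability}, 12(3):882--889, 1984.

\bibitem[BS87]{BS87}
F.~Thomas Bruss and Stephen~M. Samuels.
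A unified approach to a class of optimal selection problems with an unknown number of options.
\emph{Annals of Probability}, 15(2):824--830, 1987.

\bibitem[CL24]{CL24}
Davin Choo and Chun Kai Ling.
A short note about the learning-augmented secretary problem.
arXiv:2410.06583, 2024.

\bibitem[CT26]{CT26}
Zhengbin Chen and Zhihao Gavin Tang.
Secretary with predictions: Optimal robustness under perfect consistency.
arXiv:2612.14669, 2026.

\bibitem[Dyn63]{Dyn63}
Eugene~B. Dynkin.
The optimum choice of the instant for stopping a Markov process.
\emph{Soviet Mathematics Doklady}, 4:627--629, 1963.

\bibitem[FY24]{FY24}
Kaito Fujii and Yuichi Yoshida.
The secretary problem with predictions.
\emph{Mathematics of Operations Research}, 49(2), 2024.

\bibitem[Gne21]{Gne21}
Alexander Gnedin.
How to beat the $1/e$-strategy of best choice (the random arrivals problem).
arXiv:2102.10672, 2021.

\bibitem[KDB+26]{KDB26}
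Helia Karisani, Mohammadreza Daneshvaramoli, Hedyeh Beyhaghi, Mohammad Hajiesmaili, and Cameron Musco.
The secretary problem with predictions and a chosen order.
arXiv:2601.07482, 2026.

\bibitem[Lin61]{Lin61}
Dennis~V. Lindley.
Dynamic programming and decision theory.
\emph{Journal of the Royal Statistical Society, Series C}, 10(1):39--51, 1961.

\bibitem[MV22]{MV22}
Michael Mitzenmacher and Sergei Vassilvitskii.
Algorithms with predictions.
\emph{Communications of the ACM}, 65(7):33--35, 2022.

\end{thebibliography}

\end{document}
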